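# Identifying the Bayes Risk from Few Labels: The Exact Size of Skibinsky's Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of $n$ tosses of a random coin reveals $n$ moments of its prior. Skibinsky (1968) proved that the minimax risk over the priors with these moments exceeds the Bayes risk by at most $2^{-n}$. Li and Yang (2026) gave a lower bound with exponential base $3.583\ldots$ and, on numerical evidence, asked for one of the form $2^{-n}/\mathrm{poly}(n)$. We show that the base is $2$ but that no such bound holds: the largest gap is asymptotic to
$$\sqrt{8\pi/n}\;2^{-n}\exp\{-\tfrac{\pi}{3}(8\pi n)^{1/4}\}.$$
For priors on monotone recalibration maps, and every output law, the largest gap is $2^{-n}\exp\{-\Theta(n^{1/4})\}$. We also find the order of the largest ratio of the gap to the Bayes risk for coins. Robbins conjectured that this ratio tends to zero, and Joshi (1975) proved that it is $O(n^{-1/2})$. Its order is $\sqrt n\,2^{-n}\exp\{-2\sqrt{\pi\log n}\}$.

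## 1 Introduction

Draw the bias of a coin from an unknown prior and toss the coin $n$ times. However often this is repeated with new coins, only the first $n$ moments of the prior can be learned. The Bayes risk for estimating the bias depends on one more moment. How different can the Bayes risks of two indistinguishable priors be?

Skibinsky (1968) measured this by the *gap* $W_n(H)$: the minimax risk over the priors that share $n$ moments with $H$, minus the Bayes risk $R_n^*(H)$. Li and Yang (2026) returned to the problem in their study of recalibration, where the coin becomes a random monotone map. They introduced a second quantity, the *identification regret*, which compares a rule with each candidate prior's own Bayes risk. For coins they showed that the worst-case regret has exponential base $\beta_\star\approx3.583$. To our knowledge, the best bounds on the gap are their lower bound and Skibinsky's upper bound:
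$$\frac{\beta_\star^{-n}}{72\sqrt n}\;\le\;\sup_H W_n(H)\;\le\;2^{-n}.$$
Their open problem 9 asks for a proof that $\sup_HW_n(H)\ge2^{-n}/\mathrm{poly}(n)$.

**How far the bounds can be improved.** The lower bound can be raised to base $2$, and the upper bound can be lowered by a stretched exponential. The two then meet:
$$\sup_HW_n(H)\sim\sqrt{\frac{8\pi}{n}}\;2^{-n}e^{-c_\star n^{1/4}},\qquad c_\star=\frac\pi3(8\pi)^{1/4}\approx2.345 .$$
So the improvement from base $2$ to base $\beta_\star$, which holds for the regret, is impossible for the gap. The inequality proposed in open problem 9 is nevertheless false.

**Contributions.**

1. **The exact gap for coins** (Theorem 3.1). We construct asymptotically extremal priors and prove a matching upper bound, including the leading constant.
2. **Monotone maps** (Theorem 3.2). The base $2$ and the exponent $1/4$ persist in the recalibration model, for every output law.
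3. **The rate in Robbins' conjecture** (Theorem 4.1). We determine the worst ratio of gap to Bayes risk up to constant factors.

| Worst case of | Earlier bounds | This paper |
|---|---|---|
| gap, coins | between $\beta_\star^{-n}/(72\sqrt n)$ and $2^{-n}$ | $\sim\sqrt{8\pi/n}\,2^{-n}e^{-c_\star n^{1/4}}$ |
| gap, monotone maps | lower bound inherited from coins | $2^{-n}e^{-\Theta(n^{1/4})}$ |
| gap divided by Bayes risk, coins | $O(n^{-1/2})$ | $\asymp\sqrt n\,2^{-n}e^{-2\sqrt{\pi\log n}}$ |

**Related work.** The quadratic dependence of the Bayes risk on the free moment is due to Skibinsky (1968). The Szegő-type estimates for the range of that moment are classical (Szegő, 1975; Gamboa and Lozada-Chang, 2004). Two ideas come from Li and Yang (2026): testing those estimates with a constant plus a likelihood, and matching the roots of a polynomial to the sorted values of a monotone map.

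Evaluating high-order differences by residues is the Nörlund–Rice method (Flajolet and Sedgewick, 1995). Positivity near a zero-free region also appears in Michelen and Sahasrabudhe (2019), for a different purpose. Our superefficiency argument is in the spirit of Brown and Low (1996). The main new tool is Lemma B.1, a sharp bound on the $n$-th difference of the posterior means in terms of the width of the posteriors.

Related questions have been studied for linear functionals. Williamson (2021) treats statistical distance after one extra observation, and Zhang and Amini (2026) treat sign functionals of a binomial prior.

**Scope and organization.** All results are asymptotic in $n$ and concern squared loss. Section 2 defines the gap. Sections 3 and 4 state the theorems and explain them. Section 5 compares them with published numerics, and Section 6 lists what remains open. The appendices contain the proofs.

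## 2 Setting

### 2.1 Random maps and the gap

We use the random-effects model of Li and Yang (2026). Let $n\ge2$, and let the *output law* $\mu$ be a Borel probability measure on $[0,1]$. A *prior* $G$ is the law of a jointly measurable random map $g:[0,1]\to[0,1]$. The data $D=(X,Y)$ consist of outputs $X\sim\mu^{\otimes n}$, independent of $g$, and conditionally independent labels $Y_i\sim\mathrm{Bern}(g(X_i))$.

A rule $\delta$ has risk $R(\delta,G)=\mathbb E\|\delta(D)-g\|^2_{L_2(\mu)}$. Put
$$Z_G(x,y)=\mathbb E_G\prod_ig(x_i)^{y_i}(1-g(x_i))^{1-y_i},$$
and let $N_G(p;x,y)$ be the same expectation with an extra factor $g(p)$. The Bayes risk $R^*_n(G)$ is attained by the posterior mean $\delta_G=N_G/Z_G$, read as $0$ where $Z_G=0$.

**Definition 2.1 (Gap).** For $G$ in a class $\mathcal G$ of priors, let $[G]$ be the set of priors in $\mathcal G$ that give $D$ the same law as $G$. The gap is
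$$W_n(G;\mathcal G)=\inf_\delta\sup_{G'\in[G]}R(\delta,G')-R_n^*(G).$$

The class $\mathcal G_{\rm mono}$ consists of the priors on nondecreasing maps. Its subclass $\mathcal G_{\rm const}$ consists of the priors on constant maps $g\equiv\theta$ with $\theta\sim H$. Under such priors, averaging a rule over $p$, $x$ and the order of the labels cannot increase its risk. Hence $W_n(H):=W_n(H;\mathcal G_{\rm const})$ is Skibinsky's quantity.

### 2.2 Range and slope

Let $M_r^G(t)=\mathbb E_G[g(t_1)\cdots g(t_r)]$. For $G'\in[G]$ define
$$U_{G'}=M_{n+1}^{G'}-M_{n+1}^G,\qquad A_G(p,x)=\sum_{y\in\{0,1\}^n}(-1)^{n-|y|}\delta_G(x,y)(p).$$
For coins, put
$$v_s(\theta)=\theta^s(1-\theta)^{n-s},\qquad b(s)=\int v_s\,dH,\qquad \delta(s)=\frac{\int\theta v_s\,dH}{b(s)}.$$
Then $A_G$ is the $n$-th difference of the posterior means,
$$A(H)=\sum_{s=0}^n(-1)^{n-s}\binom ns\delta(s).$$
The set $[H]$ consists of the priors with the same first $n$ moments as $H$. Let $\rho_n(H)$ be the length of the range of the $(n+1)$-th moment over $[H]$.

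**Proposition 2.2 (Range times slope).** For every $G\in\mathcal G$,
$$\sup_{G'\in[G]}R_n^*(G')-R_n^*(G)\;\le\;W_n(G;\mathcal G)\;\le\;2\sup_{G'\in[G]}\int|U_{G'}A_G|\,d\mu^{\otimes(n+1)} .$$
In particular, $W_n(H)\le2\rho_n(H)|A(H)|$.

Skibinsky's order $2^{-n}$ comes from $\rho_n\le4^{-n}$ and $|A|\le2^n$. The question is how nearly one prior can attain both.

## 3 How much of the risk is unidentified: the exact gap

### 3.1 Constant maps

**Theorem 3.1 (Exact asymptotics).** As $n\to\infty$,
$$\sup_HW_n(H)=(1+o(1))\sqrt{\frac{8\pi}n}\;2^{-n}\exp\Big\{-\frac\pi3(8\pi n)^{1/4}\Big\}.$$
Moreover, there are two priors with the same first $n$ moments whose Bayes risks differ by $1-o(1)$ times this amount.

**Proof idea.** The slope $A(H)$ is large only if the posterior mean changes abruptly near $s=n/2$, and that requires a wide posterior. Suppose the posterior of $\log\frac{\theta}{1-\theta}$ has half-width $L$.

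- The function $b(s)$ then has no complex zero much closer than $\pi/(2L)$ to the real axis. This reduces the slope by the factor $e^{-\pi^2/(2L)}$.
- To make the posterior this wide, the prior must be very small between the two ends. This reduces the range by the factor $e^{-nL^3/(12\pi)}$.

The best compromise is
$$\min_{L>0}\Big\{\frac{nL^3}{12\pi}+\frac{\pi^2}{2L}\Big\}=c_\star n^{1/4},\qquad\text{attained at }L_\star=\Big(\frac{2\pi^3}{n}\Big)^{1/4}.\tag{3.1}$$
The extremal moments are those of an arcsine law whose middle has been thinned out, with a small atom at each edge of the thinned region.

### 3.2 Monotone maps

**Theorem 3.2 (The gap for monotone maps).** There is a universal $c>0$ such that, uniformly over output laws $\mu$ and for all large $n$,
$$(1-o(1))\sqrt{\frac{8\pi}n}\,2^{-n}e^{-c_\star n^{1/4}}\;\le\;\sup_{G\in\mathcal G_{\rm mono}}W_n(G;\mathcal G_{\rm mono})\;\le\;2^{-n}e^{-cn^{1/4}} .$$

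**Proof idea.** The lower bound is inherited from coins. For the upper bound, we show that a nearly maximal $|U_{G'}|$ forces every roughly balanced label pattern to have probability at least $2^{-n}e^{-C\sqrt n}$. For most patterns, the posterior then keeps the middle values of the map within $O(n^{-1/4})$ of $1/2$. Differencing in about $n^{1/4}$ of the middle labels gains a constant factor for each.

## 4 Relative to the Bayes risk: the rate in Robbins' conjecture

**Theorem 4.1 (Exact order of the relative gap).** As $n\to\infty$,
$$\sup_{H:\,R_n^*(H)>0}\frac{W_n(H)}{R_n^*(H)}\;\asymp\;\sqrt n\;2^{-n}\exp\{-2\sqrt{\pi\log n}\}.$$

**Proof idea.** The two atoms may now carry almost all the mass, because shrinking the continuous part shrinks the range and the Bayes risk together. The cost $nL^3$ disappears, and a smaller one takes its place. The Bayes rule is superefficient at the atoms, so its risk is far above $1/n$ on an interval twice as long as the distance between them. This costs $(2L/\pi)\log n$ in the exponent, and
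$$\min_{L>0}\Big\{\frac{2L}\pi\log n+\frac{\pi^2}{2L}\Big\}=2\sqrt{\pi\log n}.\tag{4.1}$$

## 5 Comparison with the numerical evidence

No proof uses this section. Li and Yang (2026, Sections 4.7 and 6.2) searched over priors for $n\le44$. They report that $2^n$ times the best gap has a local power exponent near $2$ for $30\le n\le44$. They also report that the posterior means of their maximizers jump from about $1/4$ to about $3/4$.

Theorem 3.1 is consistent with both observations. Its formula has local exponent $\frac12+\frac14c_\star n^{1/4}$, which is $1.87$ at $n=30$ and $2.01$ at $n=44$. At $n=44$, the logits $\pm L_\star$ correspond to $\theta\approx0.25$ and $0.75$.

The leading constant is not yet accurate at that size. For $2^n$ times the gap, the formula gives $0.0018$ and their search found $0.0010$.

## 6 Discussion

For coins, $n$ labels identify a good decision rule exponentially better than they identify its risk: the bases are $\beta_\star$ and $2$. No number of further coins can distinguish the two priors of Theorem 3.1.

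**Open problems.** We do not know whether $c$ in Theorem 3.2 can be taken arbitrarily close to $c_\star$. We have not determined the leading constant in Theorem 4.1. The conjecture of Li and Yang on the base of the *regret* for monotone maps concerns a different quantity and is not addressed here.

## Appendix A. The risk and the moment range

**Conventions.** The letters $c,C$ denote positive universal constants. In Appendices B–E, $n$ is large, and error terms are uniform in the prior and in all other parameters. We write $d\omega=d\theta/(\pi\sqrt{\theta(1-\theta)})$ for the arcsine law and $\mathrm{GM}(P)=\exp\int\log P\,d\omega$.

A prior on $\{0,1\}$ has $\rho_n=0$, and hence no gap. We therefore assume that $H$ charges $(0,1)$, so that $b(s)>0$.

**Proof of Proposition 2.2.** The lower bound holds because $R(\delta,G')\ge R_n^*(G')$. For the upper bound, expand the square:
$$R(\delta,G')=\mathbb E_{G'}\|g\|^2+\int\sum_y\big(\delta^2Z_{G'}-2\delta N_{G'}\big)\,d\mu^{\otimes(n+1)}.$$
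For $G'\in[G]$ we have $Z_{G'}=Z_G$ almost everywhere. Summing over labels gives $M_r^{G'}=M_r^G$ almost everywhere for $r\le n$. Expanding the product in $N$ then gives
$$N_{G'}-N_G=(-1)^{n-|y|}U_{G'}\quad\text{almost everywhere}.$$
For an orthonormal basis $(e_k)$ of $L_2(\mu)$ we have $\mathbb E\|g\|^2=\sum_k\langle M_2,e_k\otimes e_k\rangle$, so this term is the same under both priors. Thus
$$R(\delta_G,G')-R_n^*(G)=-2\int U_{G'}A_G\,d\mu^{\otimes(n+1)}.\tag{A.1}$$
Take $\delta=\delta_G$ in Definition 2.1. ∎

The next lemma collects the classical estimates on the range in the form we need. Part (a) for degree at most $n$ is also in Li and Yang (2026, Section 4.6).

**Lemma A.1.**

(a) If the polynomial $P$ has degree at most $n+1$ and is nonnegative on $[0,1]$, then
$$\rho_n(H)\,\mathrm{GM}(P)\le4^{-n}\sup_{H'\in[H]}\int P\,dH'.$$

(b) Let $P$ have degree at most $n$ and be positive on $[0,1]$, and suppose that $dH\ge d\omega/P$. For each $t\in(0,1)$ there are $H',H''\in[H]$ with $R_n^*(H')\le R_n^*(H)$ and
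$$W_n(H')\ge R_n^*(H'')-R_n^*(H')=\frac{2t\,4^{-n}|A(H)|}{\mathrm{GM}(P)} .$$

**Proof.** In (a) we may assume $P>0$, by adding a constant that tends to zero. Put $\theta=(1+\cos\vartheta)/2$ and $z=e^{i\vartheta}$, so that $\omega$ corresponds to uniform $\vartheta$. By the Fejér–Riesz theorem, $P=|p(z)|^2$ for a real polynomial $p=\sum p_jz^j$ of the same degree with no zeros in the closed unit disc. Then $p_0^2=\mathrm{GM}(P)$. As a polynomial in $\theta$, $\cos(n+1)\vartheta$ has leading coefficient $2\cdot4^n$.

(a) The cosine polynomial $J=\operatorname{Re}[z^{n+1}p(1/z)^2]$ has degree $n+1$ and top coefficient $p_0^2+p_{n+1}^2$, and $|J|\le P$. Integrating it against the difference of two priors in $[H]$ proves (a).

(b) The function $B(z)=z^{n+1}p(1/z)/p(z)$ is analytic on the closed disc, has modulus one on the circle, and vanishes at $0$. Define
$$dH^\pm=dH+\Big(\operatorname{Re}\frac{1\pm tB}{1\mp tB}-1\Big)\frac{d\omega}P=dH+2\sum_{j\ge1}(\pm t)^j\operatorname{Re}B^j\,\frac{d\omega}P .$$
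The added densities are even in $\vartheta$, and $H^\pm\ge0$.

On the circle, $B^j/P=z^{n+1}B^{j-1}/p^2$. This function is analytic on the disc and vanishes at $0$ to order at least $n+j$. So passing to $H^\pm$ preserves the integral of $\cos m\vartheta$ for $m\le n$, and changes it by $\pm t/p_0^2$ for $m=n+1$. Hence $H^\pm\in[H]$, and the top moment moves by $\pm u$, where $u=t4^{-n}/(2\,\mathrm{GM}(P))$.

The Bayes risk equals $\int\theta^2dH-\sum_s\binom ns(\int\theta v_s\,dH)^2/b(s)$. Therefore
$$R_n^*(H^\pm)=R_n^*(H)\mp2uA(H)-u^2\sum_s\binom ns\frac1{b(s)} .$$
Let $H'$ be the one with the smaller Bayes risk and $H''$ the other, and apply Proposition 2.2. ∎

## Appendix B. The $n$-th difference of the posterior means

### B.1 Notation and the contour integral

Let $\lambda=\log\frac\theta{1-\theta}$, with inverse $\theta(\lambda)$. We regard functions of $\theta$ also as functions of $\lambda$. With $w(\lambda)=\cosh^{-n}(\lambda/2)$,
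$$v_z=2^{-n}w(\lambda)e^{(z-n/2)\lambda},\qquad \frac{d^2}{d\lambda^2}\log v_s=-n\theta(1-\theta),\qquad d\omega=\frac{d\lambda}{2\pi\cosh(\lambda/2)}.\tag{B.1}$$
The first formula, with $v_z=0$ at $\theta\in\{0,1\}$, extends $b$ analytically and $\delta$ meromorphically to $0<\operatorname{Re}z<n$. For real $s$, let $dH_s=v_s\,dH/b(s)$ be the posterior and $\mathbb E_s$ its expectation. The maximum $V_s\ge2^{-n}$ of $v_s$ is attained at $\lambda_s=\log\frac s{n-s}$.

Put
$$\eta=\frac1{\log n},\qquad L_0=\frac{10}{\sqrt{\log n}},\qquad\kappa_n=2^n\sqrt{\frac2{\pi n}} .$$
Choose $T\in[n^{2/3},n^{2/3}+1]$ so that both endpoints of $S=[n/2-T,n/2+T]$ lie in $\mathbb Z+\frac12$. Call an integer $j$ *central* if $|j-n/2|\le T+3$. Call a quantity *negligible* if it is $O(2^ne^{-n^{1/3}})$. A negligible quantity is $o(\kappa_ne^{-\pi^2/(2L)})$ whenever $L\ge n^{-1/4}$.

The kernel
$$K(z)=\frac{n!}{z(z-1)\cdots(z-n)}=\frac{(-1)^n\pi}{\sin\pi z}\cdot\frac{n!}{\Gamma(z+1)\Gamma(n-z+1)}$$
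has residue $(-1)^{n-s}\binom ns$ at $z=s$. By Stirling's formula, for $\operatorname{Re}z\in S$ and $|\operatorname{Im}z|\le2n^{1/3}$,
$$K(z)=(1+o(1))\frac{(-1)^n\pi\kappa_n}{\sin\pi z}\,e^{-2(z-n/2)^2/n}.\tag{B.2}$$
Above the endpoints of $S$ we have $|\sin\pi z|\ge1$, so $|K|\le C2^ne^{-2n^{1/3}}$ there. All the integrals over vertical sides below are therefore negligible, even after multiplication by a fixed power of $n$.

Write $A[f]=\sum_{s\in S\cap\mathbb Z}(-1)^{n-s}\binom nsf(s)$. By Hoeffding's inequality, $A(H)-A[\delta]$ is negligible. Let $1\le y\le n^{1/3}$, and suppose that $f$ is analytic and bounded by $n$ on the rectangle $S+i[-y,y]$ and real on $S$. The residue theorem gives
$$A[f]=-\frac1\pi\operatorname{Im}\int_SK(s+iy)f(s+iy)\,ds+\text{negligible}.\tag{B.3}$$

### B.2 Narrow posteriors give a small slope

**Lemma B.1.** Let $n^{-1/4}\le L\le L_0$. Suppose that for the central integers $j$ there are $c_j\in[-1,1]$ with $|c_{j+1}-c_j|\le5/n$ and $H_j(|\lambda-c_j|>L)\le n^{-2}$. Then
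$$|A(H)|\le(\pi+o(1))\,\kappa_n\,e^{-\pi^2/(2L)} .$$

**Proof.** *Step 1 (real counts).* Let $s\in S$, $j=\lfloor s\rfloor$, $L'=L+10/n$ and $I=[c_j-L',c_j+L']$. For $k\in\{j-1,j+2\}$ we have $H_k(I^c)\le n^{-2}$, and $v_k\le Cv_s$ on $I$. Hence $b(k)\le Cb(s)$. Also $(1+|\lambda|)v_s\le e^{|\lambda|}v_s\le v_{j-1}+v_{j+2}$. Thus
$$\mathbb E_s[1+|\lambda|;\ \lambda\notin I]\le Cn^{-2}.\tag{B.4}$$

*Step 2 (a zero-free rectangle).* Put $y=\pi/(2L')-\eta$, so that $y=\pi/(2L)-o(1)$. For $|t|\le y$,
$$\operatorname{Re}\Big[e^{-itc_j}\frac{b(s+it)}{b(s)}\Big]=\mathbb E_s\cos\big(t(\lambda-c_j)\big)\ge\sin(\eta L')-Cn^{-2}\ge n^{-1/3}.$$
So $\delta$ is analytic and bounded by $n^{1/3}$ on $S+i[-y,y]$.

As $s$ runs over $S$, the phase $yc_j$ varies by $O(yT/n)=o(1)$. Hence $b(s+iy)$ stays in a fixed sector of opening $\pi+o(1)$. The change of its argument satisfies
$$\int_S\operatorname{Im}\frac{b'}b(s+iy)\,ds\le\pi+o(1).\tag{B.5}$$

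*Step 3 (positivity).* Let $\lambda,\lambda'$ be independent under $H_s$, and let $\varphi=\mathbb E_se^{iy\lambda}$. Symmetrization gives
$$\operatorname{Im}\delta(s+iy)=\frac{\mathbb E_s[(\theta-\theta')\sin(y(\lambda-\lambda'))]}{2|\varphi|^2},\qquad
\operatorname{Im}\frac{b'}b(s+iy)=\frac{\mathbb E_s[(\lambda-\lambda')\sin(y(\lambda-\lambda'))]}{2|\varphi|^2}.$$
On $I\times I$ we have $y|\lambda-\lambda'|\le\pi$. Since $0<d\theta/d\lambda\le\frac14$, the first integrand there lies between zero and a quarter of the second.

By (B.4) and $|\varphi|\ge n^{-1/3}$, the complement of $I\times I$ contributes $O(n^{-4/3})$ to each quotient. With (B.5),
$$\int_S|\operatorname{Im}\delta(s+iy)|\,ds\le\frac\pi4+o(1).\tag{B.6}$$

*Step 4 (reflection).* For odd $m\ge1$ put $J_m=\int_SK(s+imy)\delta(s+iy)\,ds$. Let $m^*$ be the least odd integer with $m^*y\ge n^{1/3}$. By (B.2), $J_{m^*}$ is negligible.

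For odd $m<m^*$, apply Cauchy's theorem to $K(z+i(m+1)y)\delta(z)$ on $S+i[-y,y]$. Up to the vertical sides, this gives $J_{m+2}=\int_SK(s+imy)\overline{\delta(s+iy)}\,ds$. Summing the differences $J_m-J_{m+2}$,
$$J_1=2i\sum_{m<m^*,\ m\text{ odd}}\int_SK(s+imy)\operatorname{Im}\delta(s+iy)\,ds+\text{negligible}.$$
By (B.2), $|K(s+imy)|\le(\pi+o(1))\kappa_n/\sinh(\pi my)$. Since $y\to\infty$, these bounds sum to $(2\pi+o(1))\kappa_ne^{-\pi y}$. Now (B.3) and (B.6) give
$$|A(H)|\le(1+o(1))\cdot\frac2\pi\cdot2\pi\kappa_ne^{-\pi y}\cdot\frac\pi4 ,$$
which is the claim. ∎

### B.3 Two atoms attain the bound

Fix $s_0\in\mathbb Z+\frac12$ with $|s_0-n/2|\le\frac12$. For $\beta>0$, let $\Gamma_{L,\beta}$ be the measure with atoms at $\lambda=\pm L$, of masses $\beta/v_{s_0}(\theta(\pm L))$.

**Lemma B.2.** Let $n^{-1/4}\le L\le L_0$. Let $H$ be proportional to $\nu+\Gamma_{L,\beta}$, where the nonnegative measure $\nu$ satisfies
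$$\int v_s\,d\nu\le L^2n^{-2/3}\,\beta\cosh(L(s-s_0))\qquad(s\in S).\tag{B.7}$$
Then $|A(H)|=(\pi+o(1))\,\kappa_ne^{-\pi^2/(2L)}$.

**Proof.** Rescaling $H$ does not change $\delta$, so take $H=\nu+\Gamma_{L,\beta}$. Put $y=\pi/(2L)-\eta$, $\xi=z-s_0$ and $\gamma=\frac12\tanh(L/2)$. On $S+i[-y,y]$,
$$b(z)=2\beta\cosh L\xi+E_1,\qquad\int(\theta-\tfrac12)v_z\,dH=2\beta\gamma\sinh L\xi+E_2,$$
where $|E_1|,|E_2|\le L^2n^{-2/3}\beta\cosh(L\operatorname{Re}\xi)$. On the same rectangle,
$$|\cosh L\xi|\ge\sin(\eta L)\cosh(L\operatorname{Re}\xi),\qquad|\sinh L\xi|\le\cosh(L\operatorname{Re}\xi).$$
Hence $\delta$ is analytic there, and
$$\delta=\delta^0+O(n^{-2/3}\eta^{-2}),\qquad\text{where }\delta^0(z)=\tfrac12+\gamma\tanh L\xi .$$
By (B.2), $\int_S|K(s+iy)|\,ds\le C\sqrt n\,\kappa_ne^{-\pi y}$. So (B.3) gives $A[\delta-\delta^0]=o(\kappa_ne^{-\pi^2/(2L)})$.

To evaluate $A[\delta^0]$, integrate $K\delta^0$ around $S+i[-Y,Y]$, where $Y\in[n^{1/3},2n^{1/3}]$ is a multiple of $\pi/L$. The function $\delta^0$ is bounded on this contour, so the integral is negligible.

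The poles of $\delta^0$ are $s_0\pm im\pi/(2L)$ with $m$ odd. Each has residue $\gamma/L=\frac14+o(1)$. At these poles $\sin\pi z=\sin(\pi s_0)\cosh(m\pi^2/(2L))$, and $|\sin\pi s_0|=1$. By (B.2), the two poles with $m=1$ dominate, and
$$|A[\delta^0]|=(1+o(1))\cdot2\cdot\tfrac14\cdot2\pi\kappa_ne^{-\pi^2/(2L)} .\qquad∎$$

## Appendix C. Proof of Theorem 3.1

By (B.1), for $L\le5n^{-1/4}$ and $|a|\le L$,
$$\int_{|\lambda-a|\le L}\frac n8\big(L^2-(\lambda-a)^2\big)\,d\omega=\frac{nL^3}{12\pi}+O(n^{-1/4}).\tag{C.1}$$

### C.1 The lower bound

*Step 1 (the prior).* Take $L=L_\star$ and
$$P=1+\frac{n^6(4\theta(1-\theta))^{\lfloor n/2\rfloor}}{w(L)},\qquad d\nu=\frac{d\omega}P,\qquad\beta=\frac{2^{-n}w(L)}n .$$
Each atom of $\Gamma_{L,\beta}$ has mass $O(1/n)$. So $\nu+\Gamma_{L,\beta}$ has total mass $\bar m\le1+o(1)$. Let $H=(\nu+\Gamma_{L,\beta})/\bar m$.

*Step 2 (the slope).* Since $w=(4\theta(1-\theta))^{n/2}$, we have $w/P\le\min\{w,n^{-6}w(L)\}$. For $|\lambda|>L$, bound this minimum by the geometric mean:
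$$\frac{w}{P}\le n^{-3}\sqrt{w(\lambda)w(L)}\le n^{-3}w(L)\exp\Big\{-\frac n4\tanh(L/2)\,(|\lambda|-L)\Big\}.$$
Here $\frac n4\tanh(L/2)\ge T$. So for every $\lambda$ and every $s\in S$,
$$\frac{v_s}P\le2^{-n}n^{-3}w(L)e^{L|s-n/2|}\le Cn^{-2}\beta\cosh(L(s-s_0)).$$
Thus (B.7) holds, and $|A(H)|=(\pi+o(1))\kappa_ne^{-\pi^2/(2L)}$.

*Step 3 (the range).* We bound $\log P$ on three regions.

- For $|\lambda|\le L$, it is at most $\frac n8(L^2-\lambda^2)+O(\log n)$.
- For $L\le|\lambda|\le2L$, it is $O(\log n)$.
- For $|\lambda|\ge2L$, it is at most $e^{-c\sqrt n}$.

By (C.1), $\log\mathrm{GM}(P)\le nL^3/(12\pi)+o(1)$.

Apply Lemma A.1(b) with the polynomial $\bar mP$ and $t=1-1/n$. It gives two priors in $[H]$ whose Bayes risks differ by at least
$$(2\pi-o(1))\,4^{-n}\kappa_n\exp\Big\{-\frac{nL^3}{12\pi}-\frac{\pi^2}{2L}\Big\}=(1-o(1))\sqrt{\frac{8\pi}n}\,2^{-n}e^{-c_\star n^{1/4}} .$$
One of them has a gap at least this large.

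### C.2 The upper bound

Write $\rho_n(H)=4^{-n}e^{-\Lambda}$. Lemma A.1(a) with $P=1$ shows that $\Lambda\ge0$. If $\Lambda>3n^{1/4}$, then Proposition 2.2 and $|A(H)|\le2^n$ suffice, because $3>c_\star$. Otherwise put
$$L=\max\Big\{n^{-1/4},\ \Big(\frac{12\pi(\Lambda+n^{-1/8})}n\Big)^{1/3}\Big\}\le5n^{-1/4}.$$

Let $j$ be central. Then $\lambda_j=O(n^{-1/3})$, and (B.1) gives
$$\log v_j=\log V_j-\tfrac n8(\lambda-\lambda_j)^2+O(1)\qquad(|\lambda-\lambda_j|\le L).\tag{C.2}$$
We claim that $b(j)\ge n^3V_je^{-nL^2/8}$.

If not, take $P=1+v_j/(nb(j))$. It has integral $1+1/n$ under every prior in $[H]$. Its logarithm is nonnegative everywhere, and it is at least $\frac n8(L^2-(\lambda-\lambda_j)^2)-O(\log n)$ for $|\lambda-\lambda_j|\le L$. Lemma A.1(a) and (C.1) give
$$\Lambda\ge\frac{nL^3}{12\pi}-O(n^{-1/4}\log n).$$
This contradicts the definition of $L$, and proves the claim.

By (C.2) and log-concavity, $v_j\le CV_je^{-nL^2/8}$ for $|\lambda-\lambda_j|>L$. So $H_j(|\lambda-\lambda_j|>L)\le Cn^{-3}$, and Lemma B.1 applies with $c_j=\lambda_j$. By Proposition 2.2,
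$$W_n(H)\le(2\pi+o(1))\,4^{-n}\kappa_n\,e^{-\Lambda-\pi^2/(2L)} .$$
Finally, $\Lambda+\pi^2/(2L)\ge c_\star n^{1/4}-n^{-1/8}$. This follows from (3.1) if $L>n^{-1/4}$, and from $\pi^2/2>c_\star$ if $L=n^{-1/4}$. ∎

## Appendix D. Proof of Theorem 3.2

Enlarging the class of priors can only increase the gap, so Theorem 3.1 gives the lower bound. For the upper bound, put $\ell=n^{-1/4}$, $f=2g-1$ and $\varepsilon_i=2y_i-1$. The likelihood
$$\mathcal L_\varepsilon=\prod_{i=1}^n(1+\varepsilon_if(x_i))$$
satisfies $\mathbb E_G\mathcal L_\varepsilon=2^nZ_G(x,y)$.

**Step 1 (a polynomial).** There is a monic polynomial $\Pi$ of degree $n+1$, with all its roots $a_0\le\dots\le a_n$ in $[-1,1]$, such that:

- at least $k=\lceil500\sqrt n\rceil$ roots equal $-1$, and at least $k$ equal $1$;
- at least $n/10$ roots lie in each of $[-1,-\frac34]$ and $[\frac34,1]$;
- $2^n|\Pi(t)|\le e^{3\sqrt n}$ for $|t|\le\ell$, and $2^n|\Pi(t)|\le e^{-n^{1/4}/2}$ for $\ell\le|t|\le1$.

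We take $\Pi=\Pi_1\Pi_2\Pi_3$. The factor $\Pi_1$ is the monic Chebyshev polynomial of degree $d_1=\lceil n/2\rceil$. It satisfies $|\Pi_1|\le2^{1-d_1}$. It supplies the second property, because $\arccos(3/4)>\pi/5$.

The factor $\Pi_2$ is the monic Chebyshev polynomial of degree $d_2=\lceil n^{3/4}\rceil$ for the interval $[\ell^2,1]$, evaluated at $t^2$. Thus $4^{d_2}|\Pi_2|$ is at most $2(1-\ell^2)^{d_2}$ for $\ell\le|t|\le1$, and at most $2(1+\ell)^{2d_2}$ for $|t|\le\ell$.

The factor $\Pi_3$ is $(t^2-1)^k$ times the monic orthogonal polynomial of degree $d=n+1-d_1-2d_2-2k\ge n/3$ for the weight $(1-t^2)^{2k-1/2}$. The Gegenbauer norm formula (Szegő, 1975, §4.7) reads
$$\int_{-1}^1\frac{\Pi_3(t)^2\,dt}{\pi\sqrt{1-t^2}}=\frac{2}{4^{d+2k}}\cdot\frac{d!\,(d+4k-1)!}{(d+2k-1)!\,(d+2k)!}\le\frac{2e^{4k^2/d}}{4^{d+2k}} .$$
Expanding in Chebyshev polynomials and applying Cauchy–Schwarz gives $|\Pi_3|\le C\sqrt n\,2^{-(d+2k)}$ on $[-1,1]$. Multiplying the three bounds gives the third property.

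**Step 2 (termwise domination).** For real $f_0\le\dots\le f_n$ there is $t\in\{f_0,\dots,f_n\}$ with
$$|f_i-a_i|\le|t-a_i|\quad\text{for every }i.\tag{D.1}$$
This is what the induction in the diagonal-domination lemma of Li and Yang (2026) proves. Start with $t=f_0$. Suppose that $t\le f_m$ works for all $i<m$ but fails for $i=m$. Then $a_m<(t+f_m)/2$, so $|t-a_i|\le|f_m-a_i|$ for all $i\le m$. Hence $f_m$ works for all $i\le m$.

**Step 3 (a weighted bound).** Fix $(p,x)$. Let $f_0\le\dots\le f_n$ be the values of a nondecreasing $f$ at these $n+1$ points, taken in increasing order, and put $Q=\prod_i(f_i-a_i)$. We claim that
$$2^n|Q|\le e^{-n^{1/4}/2}+e^{C\sqrt n}\mathcal L_\varepsilon\qquad\text{whenever }\Big|\sum_i\varepsilon_i\Big|\le n^{3/4}.\tag{D.2}$$

Assume $2^n|Q|>e^{-n^{1/4}/2}$, and take $t$ from (D.1). Since $|Q|\le|\Pi(t)|$, we have $|t|<\ell$ and $2^n|Q|\le e^{3\sqrt n}$. The ratios $q_i=|f_i-a_i|/|t-a_i|$ lie in $(0,1]$, and $\prod_iq_i\ge e^{-4\sqrt n}$. It remains to show that $\mathcal L_\varepsilon\ge e^{-C\sqrt n}$.

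If $|a_i|\ge\frac34$, then $q_i\le1-|f_i-t|/4$. This is immediate when $f_i$ lies between $a_i$ and $t$. Otherwise (D.1) puts $f_i$ beyond $a_i$, so $|f_i-a_i|\le\frac14$ and $q_i\le\frac12$.

These indices therefore have $\sum|f_i-t|\le16\sqrt n$. There are at least $n/10$ of them at each end. By monotonicity, every other index has $|f_i-t|\le160/\sqrt n$. In total,
$$\sum_i|f_i-t|\le200\sqrt n .$$

It follows that at most $k$ indices have $|f_i|>\frac12$. By sortedness, each of them is matched with the root $a_i=\operatorname{sign}f_i$. For such an index $1\pm f_i\ge1-|f_i|\ge q_i/2$. Together these indices contribute a factor of at least $2^{-k}e^{-4\sqrt n}$ to $\mathcal L_\varepsilon$.

For every other index and either sign $\sigma$,
$$\log(1+\sigma f_i)\ge\sigma f_i-f_i^2\ge\sigma t-2t^2-3|f_i-t| .$$
Sum this over the remaining design points. Since $|t|\le\ell$ and $|\sum\varepsilon_i|\le n^{3/4}$, the sum is at least $-C\sqrt n$. This proves (D.2).

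**Step 4 (a dichotomy).** Let $G'\in[G]$ and $U=U_{G'}$. The polynomial $Q$ is multi-affine, and all moments of order at most $n$ agree. So for almost every $(p,x)$,
$$\mathbb E_{G'}Q-\mathbb E_GQ=2^{n+1}U,\qquad\mathbb E_{G'}\mathcal L_\varepsilon=\mathbb E_G\mathcal L_\varepsilon .$$
With the Chebyshev roots of degree $n+1$ in place of the $a_i$, (D.1) gives Li and Yang's bound $|U|\le4^{-n}$. With the roots of $\Pi$, (D.2) gives
$$4^n|U|\le e^{-n^{1/4}/2}+e^{C\sqrt n}\,\mathbb E_G\mathcal L_\varepsilon .$$

If $4^n|U|\le2e^{-n^{1/4}/2}$, then $|UA_G|\le2^{1-n}e^{-n^{1/4}/2}$. Otherwise there is a universal $C_1$ with
$$\mathbb E_G\mathcal L_\varepsilon\ge e^{-C_1\sqrt n}\qquad\text{whenever }\Big|\sum_i\varepsilon_i\Big|\le n^{3/4}.\tag{D.3}$$
By Proposition 2.2, it suffices to show that (D.3) implies $|A_G(p,x)|\le2^ne^{-cn^{1/4}}$.

**Step 5 (the posterior is narrow).** Relabel so that $x_1\le\dots\le x_n$. From now on write $f_i=f(x_i)$ and $\|f\|^2=\sum_if_i^2$. Call $\varepsilon$ *regular* if $|\sum_{i\in I}\varepsilon_i|\le n^{1/6}\sqrt{|I|}$ for every initial and every final segment $I$ of $\{1,\dots,n\}$. By Hoeffding's inequality, the fraction of irregular patterns is at most $4ne^{-n^{1/3}/2}$.

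For regular $\varepsilon$ and nondecreasing $f$,
$$\sum_i\varepsilon_if_i=\int_0^1\Big(\sum_{f_i>u}\varepsilon_i-\sum_{f_i<-u}\varepsilon_i\Big)du\le2n^{1/6}\int_0^1\min\Big\{\sqrt n,\frac{\|f\|}u\Big\}du\le n^{1/6}\big(2+\|f\|\log n\big).$$
Since $\log(1+u)\le u-u^2/4$ on $(-1,1]$, it follows that $\log\mathcal L_\varepsilon\le\sqrt n-\|f\|^2/8$.

Put $C_2=\sqrt{24(C_1+2)}$. Let $\Omega$ be the event that $|f_i|\le C_2\ell$ for all $i\in[n/3,2n/3]$. Off $\Omega$, monotonicity gives $\|f\|^2\ge C_2^2\sqrt n/3$. By (D.3), the posterior probability of $\Omega^c$ is then at most $e^{-\sqrt n}$ for every regular $\varepsilon$.

Consequently $G(\Omega)>0$, and replacing $G$ by $G(\cdot\mid\Omega)$ changes $2^{-n}A_G(p,x)$ by at most $e^{-\sqrt n}+4ne^{-n^{1/3}/2}$. We make this replacement.

**Step 6 (differencing).** Choose a set $M$ of $m=\lfloor n^{1/4}/(10C_2)\rfloor$ indices in $[n/3,2n/3]$, and fix the labels outside $M$. If these labels have probability zero, all the corresponding posterior means are $0$. Otherwise let $\tilde{\mathbb E}$ be the posterior expectation given them. The full posterior mean is $F(\varepsilon_M)$, where
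$$F(\zeta)=\frac{\tilde{\mathbb E}\big[g(p)\prod_{i\in M}(1+\zeta_if_i)\big]}{\tilde{\mathbb E}\prod_{i\in M}(1+\zeta_if_i)} .$$
On the polydisc $|\zeta_i|\le e$, the product differs from $1$ by at most $e^{e/10}-1<\frac12$. So $F$ is analytic there, with $|F|\le3$.

Consider
$$h(z)=2^{-m}\sum_{\varepsilon_M}\Big(\prod_{i\in M}\varepsilon_i\Big)F(z\varepsilon_M).$$
The sum retains only the monomials of $F$ that are odd in every variable, so $h$ vanishes to order at least $m$ at $0$. By Schwarz's lemma, $|h(1)|\le3e^{-m}$. Since $(-1)^{n-|y|}=\prod_i\varepsilon_i$, averaging over the other labels gives $2^{-n}|A_G(p,x)|\le3e^{-m}$. Together with Step 5, this completes the proof. ∎

## Appendix E. Proof of Theorem 4.1

Put $\epsilon_n=\sqrt n\,2^{-n}e^{-2\sqrt{\pi\log n}}$. Under $\mathbb P_\theta$, the count $s$ is binomial with parameters $(n,\theta)$.

### E.1 The lower bound

*Step 1 (the prior).* Take $L=\sqrt{\pi^3/(4\log n)}$, the minimizer in (4.1). Let $J$ be the set of integers $s$ with $|\lambda_s|\le2L+\eta$, and put
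$$P(\theta)=1+n\,\mathbb P_\theta(s\in J),\qquad d\nu=\frac{d\omega}P,\qquad\beta=2^{-n}n^{-3/4}.$$
Then $P$ is a polynomial of degree at most $n$. Let $H=(\nu+\Gamma_{L,\beta})/\bar m$, where $\bar m$ is the total mass.

By Hoeffding's inequality, $P=1+o(1)$ for $|\lambda|\ge2L+2\eta$, and $P\ge n/2$ for $|\lambda|\le L$. Since $P\le n+1$, (B.1) gives
$$\log\mathrm{GM}(P)\le\frac{2L}\pi\log n+C .$$

*Step 2 (the slope).* For $s\in S$, Pinsker's inequality gives $v_s\le V_se^{-2n(\theta-s/n)^2}$. Splitting the integral at $|\lambda|=L$ yields $\int v_s\,d\nu\le Cn^{-3/2}V_s$. Also
$$V_s\le2^{-n}e^{4(s-n/2)^2/n}\le2^{-n}e^{L|s-n/2|}.$$
So $\int v_s\,d\nu\le Cn^{-3/4}\beta\cosh(L(s-s_0))$, and Lemma B.2 applies.

*Step 3 (the Bayes risk).* Consider the rule that returns $\theta(\pm L)$ when $s\in J$ and $\pm(s-s_0)>0$, and returns $s/n$ when $s\notin J$. Its risk at $\theta$ is at most $\frac1{4n}+\mathbb P_\theta(s\in J)\le P(\theta)/n$. Its integral against $\nu$ is therefore at most $1/n$.

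At the atom $\lambda=L$, the rule errs only if $s<s_0$ or $\lambda_s>2L+\eta$. After multiplication by the mass of the atom, the first event contributes at most
$$\beta\sum_{s<s_0}\binom nse^{L(s-s_0)}\le\frac{C\beta\kappa_n}L=o(1/n).$$
For the second event, note that $\theta(2L+\eta)-\theta(L)\ge(L+\eta/2)/4$, because $L^3=o(\eta)$. By Hoeffding's inequality, its probability is at most $e^{-n(L^2+L\eta)/8}$. The atom has mass at most $e^{nL^2/8}$, so this contribution is also $o(1/n)$.

The other atom is treated in the same way. Hence $R_n^*(H)\le2/(n\bar m)$.

*Step 4 (conclusion).* Apply Lemma A.1(b) with the polynomial $\bar mP$ and $t=\frac12$. The prior $H'$ constructed there has a nonzero absolutely continuous part, so $R_n^*(H')>0$. It satisfies
$$\frac{W_n(H')}{R_n^*(H')}\ge c\,n\,4^{-n}\kappa_n\exp\Big\{-\frac{2L}\pi\log n-\frac{\pi^2}{2L}\Big\}\ge c\,\epsilon_n .$$

### E.2 The upper bound

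Let $r(\theta)=\mathbb E_\theta(\delta(s)-\theta)^2$ be the risk function of the Bayes rule of $H$. It is a polynomial of degree at most $n+1$. Put $\rho=\rho_n(H)$ and $\bar R=R_n^*(H)+2\rho|A(H)|$. By (A.1), $\int r\,dH'\le\bar R$ for every $H'\in[H]$. Since $\epsilon_n\to0$, it suffices by Proposition 2.2 to prove
$$\rho\,|A(H)|\le C\epsilon_n\bar R.\tag{E.1}$$

The posterior means $\delta(s)$ are nondecreasing in $s$, by the monotone likelihood ratio. Summation by parts therefore gives
$$|A(H)|\le\max_s\binom{n-1}s\le C\kappa_n.\tag{E.2}$$
This proves (E.1) if $\rho\le4^{-n}\bar R$. Assume from now on that $\rho>4^{-n}\bar R$.

*Step 1 (the risk is rarely far below $1/n$).* We claim that
$$\int\log^-(nr)\,d\omega\le C.\tag{E.3}$$
Write $\theta=\sin^2\phi$, so that $\omega$ is uniform in $\phi\in[0,\pi/2]$. If $|\phi-\phi'|\le n^{-1/2}$, the two binomial laws have Hellinger affinity $\cos^n(\phi-\phi')\ge\frac12$. The triangle and Cauchy–Schwarz inequalities then give
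$$\sqrt{r(\theta)}+\sqrt{r(\theta')}\ge\tfrac12|\theta-\theta'|.$$
Cut $[0,\pi/2]$ into $\lceil2\sqrt n\rceil$ equal cells, and let $\phi'$ minimize $r$ on the closed cell containing $\phi$. Then
$$4\sqrt{r(\theta)}\ge|\sin(\phi-\phi')|\sin(\phi+\phi')\ge|\sin(\phi-\phi')|\min\{\sin\phi,\cos\phi\}.$$
Taking logarithms and integrating cell by cell proves (E.3).

*Step 2 (central counts are not too rare).* For every central $j$,
$$b(j)\ge2^{-n}e^{-2\sqrt n}\bar R .$$
To see this, apply Lemma A.1(a) to $P=r+\bar Rv_j/b(j)$. It gives $\mathrm{GM}(P)\le2$. By (B.1), $v_j\ge2^{-n}e^{-n(\lambda-\lambda_j)^2/8}$. If the claim failed, we would have $P\ge e^{\sqrt n}$ for $|\lambda-\lambda_j|\le n^{-1/4}$. With (E.3), this gives $\log\mathrm{GM}(P)\ge cn^{1/4}-\log n-C$, a contradiction.

*Step 3 (where the posteriors live).* Let $F$ be the set of $\lambda\in\mathbb R$ at which $r\le e^{3\sqrt n}2^nv_j$ for some central $j$. Since $\int r\,dH\le\bar R$, Step 2 gives
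$$H_j(F^c)\le e^{-\sqrt n}\qquad\text{for every central }j.\tag{E.4}$$

*Step 4 (the cost of superefficiency).* Let $a\in F$ with $a>0$. We claim that
$$r(\theta(\lambda))\ge c\eta^2\qquad\text{if }\ \eta\le\lambda\le\min\{2a-\eta,1\}\ \text{ and }\ |\lambda-a|\ge\eta.\tag{E.5}$$
Let $E=\{s:|\delta(s)-\theta(a)|\ge1/n\}$. By Markov's inequality and the definition of $F$,
$$\mathbb P_{\theta(a)}(E)\le n^2w(a)\exp\{3\sqrt n+2n^{2/3}a\}.$$

Put $\theta=\theta(\lambda)$. The likelihood ratio of $\theta$ to $\theta(a)$ is $\frac{w(\lambda)}{w(a)}e^{(s-n/2)(\lambda-a)}$. Since $\theta(\cdot)$ is concave on $[0,\infty)$,
$$\log w(\lambda)=-n\int_0^\lambda\big(\theta(u)-\tfrac12\big)du\le-\tfrac n2\lambda\big(\theta-\tfrac12\big).$$
Changing measure on the event $|s-n\theta|\le n^{2/3}$ gives
$$\mathbb P_\theta(E)\le o(1)+\exp\Big\{Cn^{2/3}(1+a)-n\big(\theta-\tfrac12\big)\big(a-\tfrac\lambda2\big)\Big\}.$$
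Here $\theta-\frac12\ge c\eta$ and $a-\lambda/2\ge\eta(1+a)/4$, so $\mathbb P_\theta(E)=o(1)$. Since $|\theta-\theta(a)|\ge c\eta$, (E.5) follows. The mirror statement holds for $a<0$.

*Step 5 (conclusion).* Let $a_+=\sup(F\cup\{0\})$ and $a_-=\inf(F\cup\{0\})$, possibly infinite. Put
$$L=\min\Big\{L_0,\ \max\Big\{\eta,\frac{a_+-a_-}2\Big\}\Big\}.$$
The interval $[2a_-,2a_+]\cap[-4L,4L]$ has length at least $4L-4\eta$. Apply (E.5) and its mirror image to points of $F$ approaching $a_+$ and $a_-$. They show that $r\ge c\eta^2$ on this interval, outside a set of length $O(\eta)$.

By (B.1) and $L^3=O(\eta)$, the remaining set has $\omega$-measure at least $2L/\pi-C\eta$. Using (E.3) and $L\log\log n=o(1)$, we obtain
$$\log\mathrm{GM}(r)\ge-\log n+\frac{2L}\pi\log n-C .$$
Lemma A.1(a) with $P=r$ now gives
$$\rho\le C\,n\,4^{-n}\bar R\,e^{-(2L/\pi)\log n}.$$

If $L=L_0$, this bound and (E.2) give (E.1), because $20/\pi>2\sqrt\pi$.

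If $L<L_0$, then by (E.4) Lemma B.1 applies with the constant centre $c_j=(a_++a_-)/2$. It gives $|A(H)|\le C\kappa_ne^{-\pi^2/(2L)}$, and (E.1) follows from (4.1). ∎
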